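\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}

\title{The Mean of the Circular Chatterjee Coefficient\\ Increases with the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The circular Chatterjee coefficient $\xi_n^\circ$ averages Chatterjee's rank correlation over all ways of cutting two circles. Its limit $\xi^\circ$ vanishes only under independence. We ask whether its mean has this property already at a fixed sample size. For Chatterjee's ordinary statistic the answer is no, at every $n$. For the circular statistic we prove that every dependent law with non-atomic marginals satisfies
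\[
0=\E\xi_3^\circ<\E\xi_4^\circ<\E\xi_5^\circ<\cdots<\xi^\circ .
\]
No density or smoothness is assumed. The first inequality is equivalent to a known characterization of quasirandom permutations, so the chain joins that four-point result to a measure of functional dependence. The proof rests on an exact sum-of-squares formula for the mean. We also show that the relative bias is at least $4/n-O(n^{-2})$, uniformly over dependent laws, and that the constant $4$ is optimal. For real-valued data, the same chain of inequalities holds once Chatterjee's sum is closed by one extra term joining the last observation to the first.
\end{abstract}

\section{Introduction}

A coefficient of dependence is usually justified by its limit, although it is always computed from a finite sample. For coefficients built from neighboring observations the two can be far apart, because a relationship may oscillate on a scale much finer than the spacing of the data. Consistency then says nothing about even the sign of the expected value. This paper shows that the circular version of Chatterjee's coefficient satisfies exact inequalities at every sample size, however irregular the relationship is.

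Let $R_1,\ldots,R_n$ be the response ranks, listed in increasing order of the predictor. Chatterjee's statistic \cite{chatterjee} is
\[
\xi_n=1-\frac{3}{n^2-1}\sum_{k=1}^{n-1}|R_{k+1}-R_k| .
\]
For continuous marginals it converges almost surely to the measure $\xi$ of Dette, Siburg and Stoimenov \cite{dss}. Circular data must be cut open before they can be ranked. Majumdar \cite{majumdar} averaged $\xi_n$ over all sample gaps of both circles and obtained
\[
\xi_n^\circ=1-\frac{6}{n^2(n+1)}\sum_{k=1}^n d_k(n-d_k),
\qquad d_k=(R_{k+1}-R_k)\bmod n,
\]
where $R_{n+1}=R_1$. That paper proves convergence to a limit $\xi^\circ$ which characterizes independence and functional dependence, and it develops the null theory. The purpose of the averaging there is invariance. We ask what the averaging does to the mean under dependence.

Existing results on the mean of Chatterjee-type statistics are mainly asymptotic or numerical. Lin and Han \cite{linhan} and Azadkia, Chen and Han \cite{ach} study the order and the correction of the bias under regularity conditions. Dalitz, Arning and Goebbels \cite{dag} observe a downward bias in simulations and rescale $\xi_n$ to reduce it. Closest to our question, Cai, Guo and Zhu \cite{cgz} show that the two ends of the ordered sample give boosted Chatterjee statistics a first-order drift near independence, which can be negative. They also show that comparing ranks along a regular graph removes this drift. Their expansions concern regular paths of densities approaching independence as $n\to\infty$, and do not determine the sign of the mean for a given law and a given $n$.

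A separate literature looks for rank statistics of a fixed small order whose mean characterizes independence. It includes the work of Hoeffding \cite{hoeffding}, Yanagimoto \cite{yanagimoto} and Bergsma and Dassios \cite{bd}, and, in the language of quasirandom permutations, that of Kr\'al' and Pikhurko \cite{kp} and Crudele, Dukes and Noel \cite{cdn}. Chan, Kr\'al', Noel, Pehova, Sharifzadeh and Volec \cite{chan} classified the sets of four-point patterns whose total probability characterizes independence. One of their sets is
\[
\mathcal D=\{1234,\,2341,\,3412,\,4123,\,4321,\,3214,\,2143,\,1432\}.
\]
Using a flag-algebra certificate found by semidefinite programming, they proved that $\PP(\mathcal D)\geq1/3$, with equality only under independence. The statistic $\xi_4^\circ$ equals $1/10$ on $\mathcal D$ and $-1/20$ elsewhere. Their theorem therefore says exactly that $\E\xi_4^\circ>0$ for every dependent law.

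We prove that this is the first of an infinite chain of inequalities. For every dependent law, $\E\xi_n^\circ$ is strictly increasing in $n\geq3$. In particular the mean characterizes independence at each $n\geq4$, and the statistic is unbiased for $\xi^\circ$ only under independence. The averaging over cuts is what makes this possible. Positivity survives if one of the two cuts is kept, and fails at every sample size if both are kept.

Section~2 derives the formula for the mean. Section~3 proves monotonicity. Section~4 finds the smallest possible relative bias to first order. Section~5 treats the statistics that keep one or both cuts, including a version for real-valued data. Section~6 works out two examples.

\subsection{Notation}

Let $\T=\mathbb R/\mathbb Z$, and let $[t]\in[0,1)$ be the representative of $t\in\T$. For $t\in[0,1]$ write $\bar t=1-t$ and $\omega_q(t)=t^q+\bar t^{\,q}$. We use the periodic Bernoulli functions
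\[
\psi(t)=[t]-\tfrac12\quad(t\neq0),\qquad \psi(0)=0,\qquad
\beta(t)=\tfrac16-[t](1-[t]).
\]
The first is odd and the second is even.

Both marginals are assumed non-atomic. After the probability integral transform, the sample consists of independent copies $Z_i=(S_i,U_i)$ of a pair $(S,U)$ whose law $\mu$ on $\T^2$ has uniform marginals. We call $\mu$ \emph{dependent} if it is not the uniform law. Let $K_s$ be the conditional law of $U$ given $S=s$. The population coefficient is $\xi^\circ=6\,\E\beta(U-U')$, where $U,U'$ are conditionally independent with law $K_S$. We use two results of \cite[Theorems 2.4 and 4.5]{majumdar}: $\xi^\circ>0$ if and only if $\mu$ is dependent, and $\xi_n^\circ\to\xi^\circ$ almost surely. Put
\[
m_n=\E\xi_n^\circ,\qquad a_n=\frac{(n-2)(n-3)}{n(n+1)},\qquad c_n=(n-1)a_n .
\]
Note that $\xi_3^\circ$ is identically zero. Whenever a sample size $n\geq4$ is fixed, we write $r=n-3$ and $p=n-2$.

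Set $\psi_{ij}=\psi(U_i-U_j)$ and $\beta_{ij}=\beta(U_i-U_j)$, and let $\E_3$ denote integration over $Z_3$ alone. Let $I$ be the counterclockwise arc from $S_1$ to $S_2$, and $J$ the one from $U_1$ to $U_2$. Their lengths and their discrepancy are
\[
x=[S_2-S_1],\qquad y=[U_2-U_1],\qquad \Delta=\mu(I\times J)-xy .
\]
The variable $x$ is uniform. It is independent of $Z_1$, and it is also independent of $Z_2$. Integrals without limits run over $[0,1]$.

\section{The finite-sample mean}

We begin with the elementary identities behind the calculation.

\begin{lemma}\label{lem:saw}
For all $u,u'\in\T$,
\begin{equation}\label{eq:conv}
\beta(u-u')=2\int\psi(u-v)\psi(u'-v)\,dv .
\end{equation}
For any values $U_1,U_2,U_3$ that are not all equal,
\begin{equation}\label{eq:three}
\psi_{21}\psi_{31}+\psi_{12}\psi_{32}+\psi_{13}\psi_{23}
=\tfrac12(\beta_{12}+\beta_{13}+\beta_{23}).
\end{equation}
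If all three are equal, the left side is smaller than the right. If they are distinct, then
\begin{equation}\label{eq:arc}
\one\{U_3\in J\}-y=\psi_{32}-\psi_{31}.
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{eq:conv} follows from the Fourier series
\[
\psi(t)=-\sum_{j\geq1}\frac{\sin 2\pi jt}{\pi j},\qquad
\beta(t)=\sum_{j\geq1}\frac{\cos 2\pi jt}{\pi^2j^2}.
\]
For distinct points, $\psi_{12}+\psi_{23}+\psi_{31}=\pm1/2$. Squaring, and using $\psi^2=\beta+1/12$ away from zero, gives \eqref{eq:three}. If $U_1=U_2\neq U_3$, both sides equal $\psi_{13}^2$. If all three points coincide, the sides are $0$ and $1/4$. For \eqref{eq:arc}, rotate so that $U_1=0$. The right side becomes $[U_3-y]-[U_3]$, which is $1-y$ on $J$ and $-y$ off $J$.
\end{proof}

Define
\[
G_s(v)=\int\psi(u-v)\,K_s(du),\qquad
f_i(t)=G_{S_i+t}(U_i),\qquad F_i(t)=\int_0^tf_i\qquad(0\leq t\leq1).
\]
Thus $f_i$ is the centered rank regression function obtained by cutting both circles at the observation $Z_i$. Inside expectations, $(f,F)$ denotes a copy of $(f_1,F_1)$. Since $U$ is uniform, $\int G_s(v)\,ds=0$ for each $v$, so $F(0)=F(1)=0$. By \eqref{eq:conv},
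\begin{equation}\label{eq:pop}
\xi^\circ=12\iint G_s(v)^2\,ds\,dv=12\,\E\int f^2 .
\end{equation}
Hence $\mu$ is dependent if and only if $F\not\equiv0$ with positive probability. By \eqref{eq:arc},
\begin{equation}\label{eq:delta}
\Delta=\E_3\big[\one\{S_3\in I\}(\psi_{32}-\psi_{31})\big]=-F_1(x)-F_2(\bar x).
\end{equation}
In particular, exchanging $Z_1$ and $Z_2$ preserves $\Delta$ and replaces $x$ by $\bar x$.

Let $i_1,\ldots,i_n$ list the indices in increasing order of $[S_i]$, with $i_{n+1}=i_1$. Then
\[
\xi_n^\circ=\frac1n\sum_{k=1}^ne_k,\qquad e_k=1-\frac{6d_k(n-d_k)}{n(n+1)} .
\]
The next lemma allows a weight on the edges, which will be needed in Section~5.

\begin{lemma}[Edge identity]\label{lem:edge}
For $n\geq4$ and bounded measurable $\chi$,
\[
\E\sum_{k=1}^n\chi(S_{i_k},S_{i_{k+1}})\,e_k=6nc_n\,(T_1+T_2+T_3),
\]
where, with $\chi=\chi(S_1,S_2)$,
\begin{align*}
T_1&=2\,\E\big[\chi\,\bar x^{\,r}\,\one\{S_3\notin I\}\,\psi_{13}\psi_{23}\big],\\
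T_2&=\E\big[\chi\,\bar x^{\,r}\,\one\{S_3\in I\}\,(\beta_{13}+\beta_{23})\big],\\
T_3&=\E\big[\chi\,\bar x^{\,r-1}\Delta^2\big].
\end{align*}
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the event that none of $S_3,\ldots,S_n$ lies in $I$. On this event $(1,2)$ is an edge, and we write $d$ and $e$ for its increment and score. By exchangeability the left side is $n(n-1)\E[\chi\one_{\mathcal A}\,e]$. Since $d(n-d)=(d-1)(n-d-1)+n-1$,
\[
e=a_n-\frac{6(d-1)(n-d-1)}{n(n+1)} .
\]
The product $(d-1)(n-d-1)$ counts the pairs $j,l\geq3$ with $U_j\in J$ and $U_l\notin J$. Also $\mu(I^c\times J)=\bar xy-\Delta$ and $\mu(I^c\times J^c)=\bar x\bar y+\Delta$. Therefore
\begin{align*}
\E[\one_{\mathcal A}\,e\mid Z_1,Z_2]
&=a_n\big\{\bar x^{\,n-2}-6\bar x^{\,n-4}(\bar xy-\Delta)(\bar x\bar y+\Delta)\big\}\\
&=6a_n\big\{\bar x^{\,r}(\bar x\beta_{12}+2\psi_{12}\Delta)+\bar x^{\,r-1}\Delta^2\big\},
\end{align*}
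where we used $\bar y-y=2\psi_{12}$. By \eqref{eq:delta} and \eqref{eq:three},
\[
2\psi_{12}\Delta=x\beta_{12}+\E_3\big[\one\{S_3\in I\}(\beta_{13}+\beta_{23}-2\psi_{13}\psi_{23})\big].
\]
Add $\bar x\beta_{12}$, and substitute $\beta_{12}=2\E_3[\psi_{13}\psi_{23}]$ from \eqref{eq:conv}. This gives
\[
\bar x\beta_{12}+2\psi_{12}\Delta
=\E_3\big[2\,\one\{S_3\notin I\}\psi_{13}\psi_{23}+\one\{S_3\in I\}(\beta_{13}+\beta_{23})\big],
\]
and the lemma follows.
\end{proof}

For a bounded function $f$ on $[0,1]$ with $\int f=0$, and an integer $q\geq1$, define
\[
L_q=\iint(1-|t-t'|)^qf(t)f(t')\,dt\,dt',\qquad
C_q=\iint\omega_q(|t-t'|)f(t)f(t')\,dt\,dt'.
\]
We display the argument $f$ only when needed. With $F(t)=\int_0^tf$, $q\geq2$ and $0\leq\tau<1$, also put
\begin{align*}
B_q^\tau&=q\int_\tau^1\bar t^{\,q-1}\{F(t)^2+F(\bar t)^2\}\,dt,\qquad B_q=B_q^0,\\
N_q&=q(q-1)\iint_{0<a<b<1}(a+\bar b)^{q-2}\{F(b)-F(a)\}^2\,da\,db .
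\end{align*}
Clearly $N_q>0$ unless $F\equiv0$.

\begin{lemma}[Sums of squares]\label{lem:squares}
We have $L_1=2\int F^2$. For $q\geq2$,
\[
L_q=B_q+N_q,\qquad N_q\leq C_q\leq2B_q+N_q .
\]
\end{lemma}

\begin{proof}
Since $F(0)=F(1)=0$, two integrations by parts give, for any polynomial $k$,
\[
\iint k(|t-t'|)f(t)f(t')=-2k'(0)\int F^2-\iint k''(|t-t'|)F(t)F(t').
\]
Take $k(t)=\bar t^{\,q}$. For $q=1$ this is the first claim. For $q\geq2$, expand the square in $N_q$ and use
\[
q(q-1)\int(1-|t-t'|)^{q-2}\,dt'=q\{2-\omega_{q-1}(t)\}
\]
to obtain $N_q=L_q-B_q$. Next take $k(t)=t^q$. Since $2|F(t)F(t')|\leq F(t)^2+F(t')^2$,
\[
|C_q-L_q|\leq q(q-1)\iint|t-t'|^{q-2}F(t)^2\,dt\,dt'=B_q .\qedhere
\]
\end{proof}

\begin{theorem}[Exact mean and finite-sample zero characterization]\label{thm:mean}
For every $n\geq4$,
\begin{equation}\label{eq:mean}
m_n=6c_n\Big\{\E L_{n-3}(f)+\frac{2}{n-2}\,\E C_{n-2}(f)+\E\big[\bar x^{\,n-4}\Delta^2\big]\Big\}.
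\end{equation}
All three terms are nonnegative, and $m_n=0$ if and only if $S$ and $U$ are independent.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:edge} with $\chi=1$. Condition on $Z_3$ and put $t_i=[S_i-S_3]$ for $i=1,2$. These variables are independent and uniform, and
\[
\E[\psi_{13}\psi_{23}\mid Z_3,t_1,t_2]=f_3(t_1)f_3(t_2).
\]
The event $S_3\notin I$ is the event $t_1<t_2$, and on it $x=t_2-t_1$. Hence $T_1=\E L_r$. Since $\omega_p(x)=\omega_p(|t_1-t_2|)$, the same conditioning and \eqref{eq:conv} give
\begin{equation}\label{eq:pair}
\E C_p=\E[\omega_p(x)\psi_{13}\psi_{23}]=\tfrac12\E[\omega_p(x)\beta_{12}]=\E[\bar x^{\,p}\beta_{12}].
\end{equation}
In the part of $T_2$ containing $\beta_{13}$, integrate out $S_2$. The constraint is $x>[S_3-S_1]$, so the weight becomes $(1-[S_3-S_1])^p/p$. In the part containing $\beta_{23}$, integrate out $S_1$ in the same way. By \eqref{eq:pair}, $T_2=(2/p)\E C_p$. This proves \eqref{eq:mean}.

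The terms are nonnegative by Lemma~\ref{lem:squares}. Under dependence, $F\not\equiv0$ with positive probability, so $\E L_r>0$. Under independence, $F\equiv0$ and $\Delta=0$.
\end{proof}

\begin{remark}
For $n=4$ the last assertion is the theorem of Chan et al.\ \cite{chan} quoted in the introduction. Their certificate also fixes some observations and squares a conditional expectation, and one of their squares is a rectangle discrepancy similar to $\Delta$. Identity \eqref{eq:three} is what produces a certificate for all $n$ at once.
\end{remark}

A sequence of permutations with lengths tending to infinity is \emph{quasirandom} if, for each $j$, every pattern of length $j$ has limiting density $1/j!$.

\begin{corollary}
Fix $n\geq4$. Such a sequence is quasirandom if and only if the average of $\xi_n^\circ$ over its $n$-point patterns tends to zero.
\end{corollary}

\begin{proof}
By \cite{hoppen}, every subsequence has a further subsequence along which all pattern densities converge to those of a law $\mu$ with uniform marginals. Along it the average tends to $m_n$. The sequence is quasirandom exactly when every such $\mu$ is uniform, so Theorem~\ref{thm:mean} applies.
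\end{proof}

\section{Monotonicity in the sample size}

The three terms of \eqref{eq:mean} cannot be treated separately. After multiplication by $6c_n$, the first tends to $\xi^\circ$ and the other two tend to zero. We must show that the gain in the first term always exceeds the losses in the others. The first lemma bounds the gain from below, and the second bounds the loss caused by $\Delta$.

\begin{lemma}[Increments of the quadratic forms]\label{lem:gain}
For an integer $p\geq2$, let $M_p=(p+1)L_p-pL_{p-1}$. Then
\[
M_p\geq\tfrac13B_p^{1/p}\geq0,\qquad (p+1)C_p\geq pC_{p-1}.
\]
\end{lemma}

\begin{proof}
The kernel of $M_p$ is $k(|t-t'|)$, where $k(t)=\bar t^{\,p}-pt\bar t^{\,p-1}$. Put $\eta_\ell(s)=(s-\ell/2)\one\{0\leq s\leq\ell\}$. For $t\geq0$,
\[
\int_{\mathbb R}\eta_\ell(s)\eta_\ell(s+t)\,ds=\frac{\ell^3-3\ell^2t+2t^3}{12}\,\one\{t\leq\ell\}.
\]
This vanishes at $\ell=t$, and for $\ell>t$ its derivative in $\ell$ is $\ell(\ell-2t)/4$. Let $\nu$ be the positive measure on $(0,1]$ with tail
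\[
w(b):=\nu([b,1])=4p(p-1)\,\bar b^{\,p-2}/b,\qquad 0<b<1 .
\]
For $0\leq t<1$, the $\nu$-integral of the autocorrelation above is
\[
p(p-1)\int_t^1(\ell-2t)\bar\ell^{\,p-2}\,d\ell=k(t).
\]
Extend $f$ by zero outside $[0,1]$. Since $\int\ell^3\,\nu(d\ell)<\infty$, Fubini's theorem gives
\begin{equation}\label{eq:windows}
M_p=\int\nu(d\ell)\int_{\mathbb R}\Big\{\int_{\mathbb R}\eta_\ell(s-a)f(s)\,ds\Big\}^2da .
\end{equation}
If instead $f$ is extended periodically and $a$ runs over one period, the same nonnegative expression has kernel $k(|t-t'|)+k(1-|t-t'|)$. It then equals $(p+1)C_p-pC_{p-1}$, which proves the second claim.

For the first claim, consider in \eqref{eq:windows} the windows $(a,a+\ell)$ that contain $0$. Write $b=a+\ell$, so that $0<b<\ell$, and let $A(b)=b^{-1}\int_0^bF$. The expression in braces is $\ell F(b)/2-bA(b)$. Suppressing the argument $b$ and integrating by parts in $\ell$,
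\[
\int_{[b,1]}\Big(\frac{\ell F}2-bA\Big)^2\nu(d\ell)
=p(p-1)b\bar b^{\,p-2}(F-2A)^2+2p\bar b^{\,p-1}F^2-bAF\int_b^1w .
\]
Now $2bAF=(b^2A^2)'$ and $(bA^2)'=2AF-A^2$. Two integrations by parts in $b$, with vanishing boundary terms, give
\[
\int bAF\Big(\int_b^1w\Big)db=2p(p-1)\int b\bar b^{\,p-2}A^2\,db
=2p\int\bar b^{\,p-1}(2AF-A^2)\,db .
\]
The windows containing $0$ therefore contribute
\[
p\int\bar b^{\,p-1}\Big\{\frac{(p-1)b}{\bar b}(F-2A)^2+2(F-A)^2\Big\}\,db .
\]
For $b\geq1/p$ the expression in braces is at least $(F-2A)^2+2(F-A)^2\geq F^2/3$. By reflection, the windows containing $1$ give the same bound with $F(\bar b)$ in place of $F(b)$. No window contains both points, so the two bounds may be added.
\end{proof}

\begin{remark}
The inequality $M_p\geq0$ is classical. It is Askey's theorem \cite{askey} that $(1-|t|)_+^p$ is positive definite on $\mathbb R^3$ for $p\geq2$, transferred to the line by Matheron's turning bands operator \cite{matheron}. The additional estimate from the two ends of the interval is what we need in order to control $\Delta$.
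\end{remark}

\begin{lemma}[Control of the discrepancy]\label{lem:loss}
For every bounded measurable $W\geq0$,
\begin{equation}\label{eq:deltaF}
\E[W(x)\Delta^2]\leq2\,\E\int W(t)\{F(t)^2+F(\bar t)^2\}\,dt .
\end{equation}
For an integer $p\geq3$, $0\leq\tau\leq1/2$ and $0<\lambda<1$,
\begin{equation}\label{eq:loss}
p(p-1)\,\E\big[\bar x^{\,p-2}(x-\tau)_+\Delta^2\big]
\leq\frac2\lambda\,\E B_p^\tau+\frac{2\,\omega_{p-2}(\tau)}{1-\lambda}\,\E N_p .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:delta}, $\Delta^2\leq2F_1(x)^2+2F_2(\bar x)^2$. Since $x$ is uniform and independent of each of $Z_1$ and $Z_2$, this proves \eqref{eq:deltaF}.

For \eqref{eq:loss}, write $(b-\tau)_+=\int\one\{\tau<a<b\}\,da$ and use
\[
F(b)^2\leq\frac{F(a)^2}{\lambda}+\frac{\{F(b)-F(a)\}^2}{1-\lambda}.
\]
We obtain
\begin{align*}
\int\bar b^{\,p-2}(b-\tau)_+F(b)^2\,db
&\leq\frac1{\lambda(p-1)}\int_\tau^1\bar a^{\,p-1}F(a)^2\,da\\
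&\quad+\frac1{1-\lambda}\iint_{\tau<a<b<1}\bar b^{\,p-2}\{F(b)-F(a)\}^2\,da\,db .
\end{align*}
Add the same inequality for $t\mapsto F(\bar t)$. The two double integrals combine into one over $0<a<b<1$, with weight
\[
\bar b^{\,p-2}\one\{a>\tau\}+a^{p-2}\one\{\bar b>\tau\}.
\]
Put $z=a/(a+\bar b)$. Since $a+\bar b<1$, we have $z\geq a$ and $\bar z\geq\bar b$. The weight is thus at most $(a+\bar b)^{p-2}$ times
\[
\bar z^{\,p-2}\one\{z>\tau\}+z^{p-2}\one\{\bar z>\tau\}.
\]
If both indicators equal one, this is at most $\omega_{p-2}(\tau)$ by convexity. Otherwise it is at most $\bar\tau^{\,p-2}$. Combining these bounds with \eqref{eq:deltaF} proves \eqref{eq:loss}.
\end{proof}

\begin{theorem}[Strict monotonicity]\label{thm:mono}
If $\mu$ is dependent, then
\[
0=m_3<m_4<m_5<\cdots<\xi^\circ,\qquad m_n\longrightarrow\xi^\circ .
\]
\end{theorem}

\begin{proof}
The limit follows from consistency and bounded convergence, and $m_4>0$ by Theorem~\ref{thm:mean}. Fix $n\geq4$, recall that $r=n-3$ and $p=r+1$, and put
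\[
\rho=\frac{c_{n+1}}{c_n}=\frac{(r+3)^2}{r(r+5)}=1+\frac1r+\frac4{r(r+5)} .
\]
By \eqref{eq:mean},
\[
\frac{m_{n+1}-m_n}{6c_n}
=\E[\rho L_p-L_{p-1}]+2\,\E\Big[\frac{\rho\,C_{p+1}}{p+1}-\frac{C_p}p\Big]
-\E\big[\bar x^{\,r-1}(1-\rho\bar x)\Delta^2\big].
\]
The definition of $M_p$ gives
\[
\rho L_p-L_{p-1}=\frac{M_p}p+\frac{5r+9}{rp(r+5)}L_p ,
\]
and Lemma~\ref{lem:gain}, applied with $p+1$, gives
\[
\frac{\rho\,C_{p+1}}{p+1}-\frac{C_p}p\geq\Big(\frac\rho{p+2}-\frac1p\Big)C_p=\frac{3-r}{rp(r+5)}C_p .
\]
Hence $rp\,(m_{n+1}-m_n)/(6c_n)\geq\Gamma-\Omega$, where
\[
\Gamma=\E\Big[rM_p+\frac{(5r+9)L_p-2(r-3)C_p}{r+5}\Big],\qquad
\Omega=rp\,\E\big[\bar x^{\,r-1}(1-\rho\bar x)\Delta^2\big].
\]
Dependence gives $\E L_p\geq\E N_p>0$. We show that $\Gamma>\Omega$ in two cases.

\emph{Case $1\leq r\leq4$.} Exchanging $Z_1$ and $Z_2$ shows that
\[
\E\big[\bar x^{\,r-1}(\bar x-x)\Delta^2\big]
=\tfrac12\E\big[(\bar x^{\,r-1}-x^{r-1})(\bar x-x)\Delta^2\big]\geq0 .
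\]
Since $1-\rho\bar x=(2-\rho)x-(\rho-1)(\bar x-x)$, it follows that
\[
\Omega\leq(2-\rho)\,rp\,\E[\bar x^{\,r-1}x\,\Delta^2].
\]
For $r=1$ we have $\rho>2$, so $\Omega\leq0$. For $r=2,3,4$, inequality \eqref{eq:loss} with $\tau=0$ and $\lambda=1/2$ gives $\Omega\leq4(2-\rho)\E L_p$. To bound $\Gamma$, use $M_p\geq0$ and $0\leq C_p\leq2L_p$. The resulting bounds are
\[
\begin{array}{l|cccc}
r&1&2&3&4\\ \hline
\rho&8/3&25/14&3/2&49/36\\
\text{lower bound for }\Gamma/\E L_p&7/3&19/7&3&25/9\\
\text{upper bound for }\Omega/\E L_p&0&6/7&2&23/9
\end{array}
\]
and $\Gamma>\Omega$ in each column.

\emph{Case $r\geq5$.} Let $\tau=1-1/\rho$, so that $1-\rho\bar x=\rho(x-\tau)$. Since $p/r\leq\rho\leq32/25$, we have $1/p\leq\tau\leq7/32$. Lemmas~\ref{lem:squares} and~\ref{lem:gain} give
\[
\Gamma\geq\E\Big[\frac r3B_p^{1/p}+\frac{r+21}{r+5}B_p+3N_p\Big]\geq4\,\E B_p^\tau+3\,\E N_p ,
\]
because $r/3+(r+21)/(r+5)$ is increasing for $r\geq5$ and exceeds $4$ at $r=5$. Inequality \eqref{eq:loss} with $\lambda=2/3$ gives
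\[
\Omega\leq3\rho\,\E B_p^\tau+6\big\{\rho^{-(r-2)}+\rho\tau^{r-1}\big\}\E N_p .
\]
As $3\rho<4$, it remains to check that the quantity in braces is less than $1/2$. Its second term is at most $(32/25)(7/32)^4<0.003$. For $r=5$ its first term is $(25/32)^3<0.477$. For $r\geq6$ we have $\rho\geq r/(r-1)$, and $(1-1/r)^{r-2}$ decreases in $r$. The first term is then at most $(5/6)^4<0.483$. Thus $\Gamma>\Omega$.
\end{proof}

Since the bias has a known sign, concentration about the mean gives a one-sided confidence bound for the population coefficient. We have not tried to optimize its constant.

\begin{corollary}
For every $\mu$, every $n\geq4$ and every $\alpha\in(0,1)$,
\[
\PP\Big\{\xi^\circ\geq\xi_n^\circ-9\sqrt{\log(1/\alpha)/(2n)}\Big\}\geq1-\alpha .
\]
\end{corollary}

\begin{proof}
Insert an $n$th observation into a sample of size $n-1$. Recomputing the ranks raises the penalty $d(n-1-d)$ of each of the $n-1$ old edges by $d$ or by $n-1-d$. One edge is then replaced by two. This raises the total by an amount in $[0,n^2/2]$, because $d(n-d)\leq n^2/4$ and $d(n-d)$ is subadditive modulo $n$. The total increase lies in $[0,3n^2/2]$, so changing one observation changes $\xi_n^\circ$ by at most $9/n$. The bounded differences inequality \cite{mcdiarmid} gives $\PP(\xi_n^\circ-m_n>t)\leq e^{-2nt^2/81}$, and $m_n\leq\xi^\circ$.
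\end{proof}

\section{The size of the bias}

We next ask how close $m_n$ can be to $\xi^\circ$. The main point is that $f$ cannot be small, on average, near the two ends of $[0,1]$, where the form $L_r$ loses mass.

\begin{lemma}\label{lem:ends}
For every integer $p\geq2$, we have $\E\int\omega_p(t)f(t)^2\,dt\geq\E C_p$.
\end{lemma}

\begin{proof}
By the definition of $f$ and by \eqref{eq:pair}, the two sides are
\[
\iint\omega_p([s'-s])\Big(\int G_{s'}^2\,dK_s\Big)ds\,ds'
\qquad\text{and}\qquad
\iint\omega_p([s'-s])\,\langle G_s,G_{s'}\rangle\,ds\,ds',
\]
with the inner product of $L^2(\T)$. The weight is symmetric in $s,s'$. It therefore suffices to prove, for almost every pair, that
\begin{equation}\label{eq:cross}
\int G_{s'}^2\,dK_s+\int G_s^2\,dK_{s'}\geq2\langle G_s,G_{s'}\rangle .
\end{equation}
Since $\PP(U_1=U_2)=0$, the laws $K_s$ and $K_{s'}$ have no common atom for almost every pair. Integrating \eqref{eq:three} against $K_s\otimes K_{s'}\otimes K_{s'}$ and using \eqref{eq:conv} then gives
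\[
\int G_{s'}^2\,dK_s+2\int G_sG_{s'}\,dK_{s'}=2\langle G_s,G_{s'}\rangle+\|G_{s'}\|^2 .
\]
Integrating its inequality form against $K_{s'}^{\otimes3}$ gives $\int G_{s'}^2\,dK_{s'}\leq\|G_{s'}\|^2$. Now $2G_sG_{s'}\leq G_s^2+G_{s'}^2$ yields \eqref{eq:cross}.
\end{proof}

\begin{theorem}[Smallest relative bias]\label{thm:bias}
For every $\mu$ and every $n\geq12$,
\begin{equation}\label{eq:bias}
m_n\leq\Big\{1-\frac4{n+1}+\frac9{n(n+1)}\Big\}\,\xi^\circ .
\end{equation}
Moreover, as $n\to\infty$,
\[
\inf_{\mu\ \mathrm{dependent}}\frac{\xi^\circ-m_n}{\xi^\circ}=\frac4n+O(n^{-2}).
\]
\end{theorem}

\begin{proof}
Put $\sigma^2=\E\int f^2=\xi^\circ/12$ and $V=\E\int\omega_pf^2$. The inequality $2f(t)f(t')\leq f(t)^2+f(t')^2$ gives
\[
\E L_r\leq\frac{2\sigma^2-V}p,\qquad \E C_p\leq\frac{2\sigma^2}{p+1}.
\]
From $r\int\bar t^{\,r-1}F^2=2\int\bar t^{\,r}Ff$ and Cauchy--Schwarz we get Hardy's inequality
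\[
\int\bar t^{\,r-1}F^2\leq\frac4{r^2}\int\bar t^{\,p}f^2 .
\]
Together with its reflection and \eqref{eq:deltaF}, it shows that $\E[\bar x^{\,r-1}\Delta^2]\leq8V/r^2$. For $r\geq9$ we have $8/r^2\leq1/p$. Hence \eqref{eq:mean} and Lemma~\ref{lem:ends} give
\[
\frac{m_n}{6c_n}\leq\frac{2\sigma^2}p+\frac2p\E C_p-\Big(\frac1p-\frac8{r^2}\Big)V
\leq\frac{2\sigma^2}p+\Big(\frac1p+\frac8{r^2}\Big)\frac{2\sigma^2}{p+1}.
\]
In terms of $n$ this reads
\[
m_n\leq\Big\{\frac{n-3}{n+1}+\frac{8(n-2)}{n(n+1)(n-3)}\Big\}\xi^\circ ,
\]
which implies \eqref{eq:bias}. The law in Example~\ref{ex:cardioid} gives the matching bound for the infimum.
\end{proof}

\section{The role of the cuts}

We now cut both circles at zero and regard $S$ and $U$ as variables in $[0,1)$. The results of this section therefore apply to any real-valued pair with continuous marginals. Averaging $\xi_n$ over the predictor gaps only, or over the response gaps only, gives
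\[
\xi_n^{\mathrm P}=1-\frac3{n(n+1)}\sum_{k=1}^n|R_{k+1}-R_k|,
\qquad
\xi_n^{\mathrm R}=\frac1{n-1}\sum_{k=1}^{n-1}e_k ;
\]
see the proof of \cite[Proposition 3.2]{majumdar}. The first statistic closes Chatterjee's sum with the term $|R_1-R_n|$. It is the regular-graph statistic of \cite{cgz} for the $n$-cycle.

\begin{theorem}[The closed Chatterjee statistic]\label{thm:closed}
If $\mu$ is dependent, then
\[
0=\E\xi_3^{\mathrm P}<\E\xi_4^{\mathrm P}<\E\xi_5^{\mathrm P}<\cdots<\xi,
\qquad \E\xi_n^{\mathrm P}\longrightarrow\xi .
\]
Under independence all these means are zero.
\end{theorem}

\begin{proof}
The statistic $\xi_3^{\mathrm P}$ vanishes identically. Since $|\xi_n^{\mathrm P}-\xi_n|=O(1/n)$, the limit follows from the consistency of $\xi_n$ \cite{chatterjee}. Put
\[
\gamma_{ij}=\one\{U_i\leq U_j\}-U_j,\qquad g(t)=K_{S_3+t}([0,U_3])-U_3 ,
\]
with $S_3+t$ taken modulo one. Then $\int g=0$, and $6\,\E\int g^2=\xi$ is positive exactly under dependence. We claim that for $n\geq4$,
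\begin{equation}\label{eq:closed}
\E\xi_n^{\mathrm P}=\frac{3(n-1)}{n+1}\,\E\big[pL_{p-1}(g)+C_p(g)\big].
\end{equation}

Let $\iota$ be the indicator that $U_3$ lies between $U_1$ and $U_2$. A rank difference is one plus the number of responses in between. So, by exchangeability,
\[
\E\xi_n^{\mathrm P}=\frac{(n-1)p}{n+1}\,\E\big[\bar x^{\,r}\one\{S_3\notin I\}(1-3\iota)\big].
\]
By symmetry in the indices $1,2$, the weight $\bar x^{\,r}\one\{S_3\notin I\}$ may be replaced by $\frac12(1-|t_1-t_2|)^r$, where again $t_i=[S_i-S_3]$. Expand
\[
1-3\iota=(1-6U_3\bar U_3)-3(1-2U_3)(\gamma_{13}+\gamma_{23})+6\gamma_{13}\gamma_{23}.
\]
The first term contributes zero, because $(t_1,t_2)$ is independent of $Z_3$. The last contributes $3\,\E L_r(g)$. Since $\int(1-|t_1-t_2|)^r\,dt_2=\{2-\omega_p(t_1)\}/p$ and $\E[\gamma_{13}\mid Z_3]=0$, the middle term contributes
\[
\frac3p\,\E\big[\omega_p(t_1)(1-2U_3)\gamma_{13}\big]
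=\frac3{2p}\,\E\big[\omega_p(x)\{(1-2U_2)\gamma_{12}+(1-2U_1)\gamma_{21}\}\big],
\]
after relabeling and symmetrizing. Direct calculation gives, almost surely,
\begin{align*}
(1-2U_2)\gamma_{12}+(1-2U_1)\gamma_{21}&=1-|U_1-U_2|-2U_1\bar U_1-2U_2\bar U_2,\\
2\,\E_3[\gamma_{13}\gamma_{23}]&=\tfrac23-|U_1-U_2|-U_1\bar U_1-U_2\bar U_2 .
\end{align*}
The two expressions differ by $\beta(U_1)+\beta(U_2)$, and each of these summands is centered and independent of $x$. The middle contribution is therefore $(3/p)\E[\omega_p(x)\gamma_{13}\gamma_{23}]=(3/p)\E C_p(g)$. This proves \eqref{eq:closed}.

Formula \eqref{eq:closed} is zero under independence, and positive under dependence by Lemma~\ref{lem:squares}. Finally, substitute $pL_{p-1}=(n-1)L_p-M_p$ and $nC_{p+1}\geq(n-1)C_p$ to get
\[
\E\xi_{n+1}^{\mathrm P}-\E\xi_n^{\mathrm P}
\geq\frac{3(n-1)}{n+1}\,\E\Big[M_p(g)+\frac{2L_p(g)-C_p(g)}{n+2}\Big].
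\]
Under dependence this is positive, since $M_p\geq0$ and $2L_p-C_p\geq N_p$.
\end{proof}

\begin{proposition}[Keeping the predictor cut]\label{prop:response}
For $n\geq4$ we have $\E\xi_n^{\mathrm R}\geq0$, with equality if and only if $S$ and $U$ are independent.
\end{proposition}

\begin{proof}
Under independence each $d_k$ is uniform on $\{1,\ldots,n-1\}$, so $\E e_k=0$. Suppose that $\mu$ is dependent. Apply Lemma~\ref{lem:edge} with $\chi=\one\{S_1<S_2\}$, which removes exactly the last edge. Clearly $T_3\geq0$.

Divide $[0,1]$ into cells by $q$ independent uniform points. The probability that $s$ and $s'$ share a cell is $(1-|s-s'|)^q$, so this kernel is positive semidefinite. In $T_1$, the points $S_1$ and $S_2$ lie on the same side of $S_3$. Given $Z_3$, this term is thus the sum of two quadratic forms with kernel $(1-|s-s'|)^r$, one for each side. Hence $T_1\geq0$.

In $T_2$, integrate out the unused predictor as before and apply \eqref{eq:conv}. This gives
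\[
T_2=\frac1p\iiint\big\{(1-|s-s'|)^p+\kappa(s,s')\big\}G_s(v)G_{s'}(v)\,ds\,ds'\,dv,
\]
where
\[
\kappa(s,s')=(1-|s-s'|)^p-\min(s,s')^p-\{1-\max(s,s')\}^p .
\]
For $q=p$, this is the probability of sharing a cell other than the first and the last. So $\kappa$ is also positive semidefinite, and $T_2\geq p^{-1}\int L_p(G_\cdot(v))\,dv$. The right side is positive by \eqref{eq:pop} and Lemma~\ref{lem:squares}.
\end{proof}

When both cuts are kept, the conclusion fails. The cause is the boundary drift identified for boosted statistics in \cite{cgz}, which we compute here for $\xi_n$ at fixed $n$.

\begin{proposition}[Keeping both cuts]
For every $n\geq3$ there is a law with a positive polynomial density for which $\E\xi_n<0$, and there is a dependent law for which $\E\xi_n=0$.
\end{proposition}

\begin{proof}
Take the density $1-\theta\beta(s)\beta(u)$ on the unit square. Condition on the predictors and write $b_k=\beta(S_{i_k})$. Among three independent uniform variables, one with value $u$ is the middle one with probability $2u\bar u$, and a specified other one is the middle one with probability $1/2-u\bar u$. Also $\int u\bar u\,\beta(u)\,du=-1/180$. Thus, for $j\neq k,k+1$, the conditional probability that $R_j$ lies between $R_k$ and $R_{k+1}$ is
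\[
\frac13+\frac\theta{180}(2b_j-b_k-b_{k+1})+O(\theta^2).
\]
The sum of $2b_j-b_k-b_{k+1}$ over these $j$ and over $k<n$ is $n(b_1+b_n)-2\sum_jb_j$. We have $\E\sum_jb_j=0$ and
\[
\E b_1=\E b_n=\frac{(n-1)(n-2)}{6(n+1)(n+2)} .
\]
Therefore, for fixed $n$,
\[
\E\xi_n=-\frac{n(n-2)}{180(n+1)^2(n+2)}\,\theta+O(\theta^2),
\]
which is negative for small $\theta>0$. Now mix this law with the law of $(S,S)$, for which $\xi_n=(n-2)/(n+1)>0$. The mean is continuous in the mixing weight, so it vanishes at some positive weight. That mixture gives mass to the diagonal and is dependent.
\end{proof}

\section{Examples}

\begin{example}[Rotation]
Let $U=S+c$ for a constant $c$. Then $f(t)=t-1/2$ and $\Delta=x\bar x$. The three terms in braces in \eqref{eq:mean} are
\[
\frac1{6(n+1)}-\frac1{(n-1)n(n+1)},\qquad
\frac{n-3}{3(n-1)n(n+1)},\qquad
\frac2{(n-1)n(n+1)} .
\]
They sum to $1/\{6(n-1)\}$, so $m_n=a_n$. This agrees with the direct calculation, in which every $d_k$ equals one. The relative bias is $6/n+O(n^{-2})$, so a perfect monotone relationship does not minimize it.
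\end{example}

\begin{example}[Cardioid noise]\label{ex:cardioid}
Let $\mu$ have density $1+\theta\cos2\pi(u-s)$, where $0<\theta\leq1$, and put $\varepsilon=U_1-S_1$. Then
\[
f_1(t)=-\frac\theta{2\pi}\sin2\pi(t-\varepsilon),\qquad \xi^\circ=\frac{3\theta^2}{2\pi^2}.
\]
Since $\E e^{4\pi i\varepsilon}=0$, we have $\E[f(t)f(t')]=(\xi^\circ/12)\cos2\pi(t-t')$. It follows that
\[
\E L_{n-3}=\E C_{n-2}=\frac{\xi^\circ}6\int\bar t^{\,n-2}\cos(2\pi t)\,dt .
\]
Dropping the last term of \eqref{eq:mean} and using $\cos2\pi t\geq1-2\pi^2t^2$ gives
\[
m_n\geq\frac{n-3}{n+1}\Big\{1-\frac{4\pi^2}{n(n+1)}\Big\}\xi^\circ .
\]
This completes the proof of Theorem~\ref{thm:bias}. It also shows that $m_n/a_n>\xi^\circ$ for all $n\geq19$. Thus the corrected statistic $\xi_n^\circ/a_n$ of \cite{majumdar} can be biased upward, and Theorem~\ref{thm:mono} does not extend to that normalization.
\end{example}

\section{Discussion}

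Averaging over cuts was introduced to make Chatterjee's coefficient invariant on the circle. It also changes the finite-sample behavior of the statistic. The mean becomes a measure of dependence at every $n\geq4$, and these measures increase strictly from the four-point functional of \cite{chan} to $\xi^\circ$. For real-valued data the same effect is obtained by closing the sum of rank differences.

Atoms cause no difficulty if ties in each coordinate are broken independently at random. The ranks are then those of a pair with non-atomic marginals, which is independent exactly when the original pair is. The strict inequalities persist, with the coefficient of the randomized pair as the limit.

Two questions remain open here. For $\xi_n^{\mathrm R}$ we have proved positivity but not monotonicity. Also, Theorem~\ref{thm:bias} determines the largest value of $m_n/\xi^\circ$ only up to $O(n^{-2})$, and we do not know its exact value at a given $n$.

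\end{document}
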